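# Counting the peels of random point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peel of a finite subset of $\mathbb R^m$ is the support of the distribution that maximizes quadratic entropy. Removing peels one after another sorts the set into layers. We show that a random sample of size $n$ has $\Theta(n^{m/(2m-1)})$ layers, for every bounded density with mild tail decay. Unlike the exponent $2/(m+1)$ of convex hull peeling, this exponent stays above $1/2$. Isotropic log-concave data have at least an absolute constant times $\sqrt{n/m}$ expected layers in every dimension. For the ball, with $n$ polynomial in $m$, we find the limit shape of the layers and the exact constant, which is a staircase function of $\log n/\log m$. Finally, we determine the order of the number of outliers that the final peel withstands.

## 1 Introduction

Repeatedly removing the outermost points is a classical way to order multivariate data [3]. When "outermost" means the vertices of the convex hull, the theory is well developed. A sample of $n$ uniform points in a ball of $\mathbb R^m$ has on the order of $n^{2/(m+1)}$ layers [4], and the layers have a limit shape [5]. The exponent also exposes the weakness of the method: in high dimension, nearly every point is a vertex.

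Huntsman [1] proposed removing the *peel* instead. He uses the early peels to filter outliers and offers the final peel as a robust substitute for a medoid. Experiments suggest that this keeps working in high dimension: each digit class of MNIST has between 37 and 59 layers [2]. Similar iterations of one-class support vector machines are used to detect outliers [6]. We know of no theorem on the number or shape of these layers. Support sizes of random quadratic programs have been studied for matrices with independent entries [7], which distance matrices do not have.

This paper develops the theory for Euclidean data. The comparison principle behind [4, 5] is not available, because deleting a point can move the remaining weights in either direction [1, §G]. We replace it with two estimates. One limits how many points of a layer can have small weight. The other forces the quadratic entropy to drop from each layer to the next. They match in order in every fixed dimension, and in high dimension their sharp forms match in the constant. After definitions in §2, we state the results in §3 and apply them to outliers in §4. The appendices contain the proofs.

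## 2 Quadratic entropy, peels, and layers

Let $m\ge2$ and let $B$ be the closed unit ball of $\mathbb R^m$. The *potential* and *quadratic entropy* of a compactly supported signed measure $\sigma$ are
$$U_\sigma(x)=\int|x-y|\,d\sigma(y),\qquad q(\sigma)=\int U_\sigma\,d\sigma .$$
For nonempty compact $A$, the *level* $c(A)$ is the maximum of $q$ over probability measures on $A$. The maximizer $\mu_A$ is unique. It is characterized by the condition that its potential $U_A$ is at most $c(A)$ on $A$, with equality on its support [8; 1, §G]. For finite $A$, this support is the *peel* of $A$. We always mean the exact peel, and not the heuristic approximation in [1].

Given a finite set $X_1$, let $L_j$ be the peel of $X_j$ and let $X_{j+1}=X_j\setminus L_j$. The $L_j$ are the *layers*. We write $T$ for the number of nonempty layers, and call $L_T$ the *final peel*.

A *sample of size $n$* from a density $f$ is a Poisson process $X$ of intensity $nf$, i.e., a Poisson$(n)$ number of independent points with density $f$. We peel $X_1=X$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one. The letters $\kappa$ and $C$ denote positive constants that may change between occurrences. Throughout,
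$$\alpha:=\frac{m}{2m-1}.$$

## 3 The layer theorems

### 3.1 Fixed dimension

**Theorem 1 (layer theorem).** *Fix $m\ge2$ and a probability density $f$ on $\mathbb R^m$, and let $n\to\infty$.*

*(a) There is $\kappa>0$ such that $T\ge\kappa n^{\alpha}$ w.h.p.*

*(b) If $f(x)\le A(1+|x|)^{-m-s}$ for some $A,s>0$, then there is $C$ such that $T\le Cn^{\alpha}$ w.h.p. and $\mathbb ET\le Cn^\alpha$.*

The exponent agrees with that of convex hull peeling for $m=2$ and exceeds it for all $m\ge3$.

A heuristic explains it. A layer of $N$ points lies on a convex surface, with spacing $h\approx N^{-1/(m-1)}$ and weights near $1/N$. Shifting such weights between neighbors changes the potential by about $h/N$, so the layer should have about this thickness. Then $N\approx nh/N$, which gives $N\approx n^{1-\alpha}$.

### 3.2 A bound in every dimension

**Theorem 2 (no curse of dimensionality).** *There is an absolute constant $\kappa>0$ with the following property. Let $m\ge2$ and $n\ge1$. Let $f$ be a log-concave density on $\mathbb R^m$ whose covariance has no eigenvalue exceeding half its trace. Then*
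$$\mathbb ET\ge\kappa\sqrt{n/m}.$$

This includes every isotropic log-concave density. The next result shows that the order is optimal.

### 3.3 The limit shape in high dimension

**Theorem 3 (limit shape).** *Let $f$ be uniform on $B$. Let $m\to\infty$ with $\log n/\log m\to\gamma$, where $2k-1<\gamma<2k+1$ for an integer $k\ge1$. Put*
$$\beta=\binom{2k}{k}4^{-k},\qquad T_*=\sqrt{\frac{n}{\beta m}} .$$
*Then $T/T_*\to1$ in probability. Moreover, for each $s\in(0,1)$,*
$$\mathbb E\,\#\Big(X_{\lfloor sT_*\rfloor+1}\ \triangle\ \{x\in X:|x|^{m/2}\le1-s\}\Big)=o(n).$$

Thus all but $o(n)$ sample points $x$ lie in layer $(1-|x|^{m/2}+o(1))T_*$, so peeling recovers the radial order of the data. In the same regime, convex hull peeling removes the entire sample in one step w.h.p.

The number of layers is asymptotic to $\sqrt{2n/m}$ for $1<\gamma<3$, to $\sqrt{8n/(3m)}$ for $3<\gamma<5$, and so on. The steps occur because a layer has about $\sqrt{nm}$ points, which suffice to resolve the terms of degree at most $k$ in the distance kernel and no others. A similar mechanism produces the staircase in kernel regression [9].

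We do not treat odd integer $\gamma$, and we do not obtain a limit constant or a limit shape in fixed dimension.

## 4 Applicability to outlier removal

Convex hull peeling has poor breakdown behavior [10]. For peels we can locate the threshold up to constants.

**Theorem 4 (breakdown of the final peel).** *Fix $m\ge2$ and a bounded density $f$ supported in $B$. There are $\kappa,C>0$ such that the following hold w.h.p. for the peeling of $X\cup Y$, uniformly over finite sets $Y$ chosen independently of $X$.*

*(a) If $\#Y\le\kappa n^\alpha$, then the final peel lies in $3B$.*

*(b) Suppose that $\#Y\ge Cn^\alpha$, and that $Y$ is collinear and lies in a unit ball whose center has norm at least $14$. Then the final peel is a subset of $Y$.*

In each fixed dimension, then, the final peel tolerates far more than $\sqrt n$ outliers, wherever they are placed. Unlike a medoid, it does not tolerate a positive fraction of them. A filter such as the one in [1], which faces a constant fraction of bad points, therefore needs an assumption about how those points are arranged.

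## Appendix A. Preliminaries for the proofs

Write $\mu_j,U_j,c_j$ for the maximizer, potential and level of $X_j$. Let $K_j=\{U_j\le c_j\}$, a convex set that contains $X_j$. If $X_j$ is empty, set $c_j=0$ and $K_j=\emptyset$. Set $K_0=\mathbb R^m$, and let $\mathcal F_j$ be generated by $L_1,\dots,L_j$. For a finitely supported measure, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of its weight vector.

### A.1 Four facts

**(F1) Energy.** Call $\sigma$ *neutral* if its total mass is zero, and then put $\mathcal E(\sigma)=-q(\sigma)$. There is a map $\Phi$ into a Hilbert space with $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$ [11]. Hence $\mathcal E(\sigma)=\|\int\Phi\,d\sigma\|^2$, and Cauchy–Schwarz gives
$$|U_\sigma(x)-U_\sigma(y)|^2\le2|x-y|\,\mathcal E(\sigma).\tag{1}$$
Also $\mathcal E(\sigma)=C_m\int|\hat\sigma(\xi)|^2|\xi|^{-m-1}d\xi$ [12]. Two applications of Cauchy–Schwarz give, for smooth compactly supported $\psi$,
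$$\Big|\int\psi\,d\sigma\Big|^2\le C_m\|\psi\|_{L^2}\|\nabla^{m+1}\psi\|_{L^2}\,\mathcal E(\sigma).\tag{2}$$

**(F2) Optimality.** Expanding $q$ about $\mu_A$ gives, for every probability measure $\mu$,
$$c(A)-q(\mu)=\mathcal E(\mu-\mu_A)+2\int(c(A)-U_A)\,d\mu .\tag{3}$$
In particular $c(K_j)=c_j$. Deleting a point outside the peel does not change $\mu_A$. We also have $\frac12\operatorname{diam}A\le c(A)\le\operatorname{diam}A$.

**(F3) Convex position.** The peel consists of extreme points of $\operatorname{conv}A$ [2, Theorem 3.7]. We use two standard estimates. The boundary of a convex set has area at most $C_mr^{m-1}$ inside a ball of radius $r$. For $h\le\rho$, the $h$-neighborhood of a set in convex position of diameter at most $\rho$ has volume at most $C_mh\rho^{m-1}$.

**(F4) Leaving one point out.** Let $X$ be Poisson of intensity $nf$, let $Y$ be a fixed finite set, and peel $X_1=X\cup Y$. Let $\Psi(x,Z)\ge0$ be a function of a point and a finite set, which may also depend on $L_1,\dots,L_{j-1}$. Then
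$$\mathbb E\Big[\sum_{x\in X_j\cap X}\Psi(x,X_j\setminus\{x\})\,\Big|\,\mathcal F_{j-1}\Big]\le n\,\mathbb E\Big[\int_{K_{j-1}}\Psi(x,X_j)f(x)\,dx\,\Big|\,\mathcal F_{j-1}\Big].\tag{4}$$
Indeed, suppose that an added point $x$ survives $j-1$ rounds. By (F2), those rounds produce the same layers as without it, and $x\in K_{j-1}$. Now apply the Mecke formula [13]. This is a version of Efron's argument for convex hulls [14].

### A.2 Inserting a point

Fix a nonempty finite set $Z$. For $x\notin Z$, let $\mu^x,U^x,c^x$ be the maximizer, potential and level of $Z\cup\{x\}$. Put
$$p_x=\mu^x(\{x\}),\qquad\Delta(x)=c^x-c(Z),$$
with $\Delta=0$ on $Z$. The function $\Delta$ is nonnegative, and it is convex because it is a maximum of convex functions. We study it along a ray $x=o+r\theta$ with $|\theta|=1$. Primes denote derivatives in $r$, and
$$g_x=\sum_{z\in Z}\mu^x(\{z\})\Big\langle\theta,\frac{x-z}{|x-z|}\Big\rangle .$$

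**Lemma 1 (derivatives).** *For almost every $r$ with $p_x>0$, we have $\Delta'=2p_xg_x$. If moreover $\chi$ is a signed measure of mass one on $\operatorname{supp}\mu^x\setminus\{x\}$ with $p_x\|\chi\|_1\le g_x$, then*
$$\Delta''\ge\frac{2(g_x-p_x\|\chi\|_1)^2}{\mathcal E(\delta_x-\chi)} .$$

*Proof.* Take $r$ at which $\Delta$ has a second-order expansion. Let $S=\mathcal E(\delta_x-\chi)$ and $a=\sum_z\chi(\{z\})\langle\theta,(x-z)/|x-z|\rangle$, so that $|a|\le\|\chi\|_1$.

For small $|t|$, the measure $\mu^x+t(\delta_x-\chi)$ is a probability measure. By (3), its entropy is $c^x-t^2S$. Move its atom at $x$ to $x+s\theta$. Convexity of the norm gives
$$\Delta(x+s\theta)\ge\Delta(x)-t^2S+2s(p_x+t)(g_x-ta).$$
Taking $t=0$ identifies $\Delta'$. Taking $t=s(g_x-p_xa)/S$ makes the right side $\Delta(x)+2p_xg_xs+s^2(g_x-p_xa)^2/S+O(s^3)$. ∎

## Appendix B. Layers are small

### B.1 Few points have small weight

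A point moving outward gains weight quickly if it has a close neighbor in the peel. So its weight is small only on a short interval. The idea of averaging over one coordinate in this way is that of Wegner's estimate for random operators [15].

**Lemma 2 (light points).** *Let $D$ be convex with diameter at most $1$. Let $o\in D\cap\operatorname{conv}Z$, $0<\tau\le1/4$ and $0<h\le1$. Put $\eta_x=c^x-U^x(o)$. Let $G$ be the set of $x\in D\setminus Z$ such that $0<p_x\le\tau\eta_x$ and some $z\in D\cap\operatorname{supp}\mu^x$ has $0<|x-z|\le h$. Then along every ray from $o$,*
$$\int 1_G(o+r\theta)\,\frac{dr}r\le6\tau h .$$

*Proof.* Let $\eta=c(Z)-U_Z(o)$, which is nonnegative by convexity. Then $\Delta(o)=0$, so $\Delta$ is nondecreasing along the ray.

Take $x\in G$. Transferring the mass of $x$ to $z$ and using (3) gives $0<\Delta\le2p_x^2h$. Also $\mathcal E(\mu^x-\mu_Z)\le\Delta$ by (3). So (1) yields, for $y\in D$,
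$$\big|(U^x(y)-U^x(o))-(U_Z(y)-U_Z(o))\big|\le2p_x\le\eta_x/2 .$$
At $y=z$ we have $U_Z(z)\le c(Z)$, and thus $\eta_x\le2\eta$. At $y=x$ we have $U_Z(x)>c(Z)$, since $p_x>0$, and thus $\eta\le\frac32\eta_x$.

The function $U^x-p_x|\cdot-x|$ is convex, with radial derivative $g_x$ at $x$. Hence $rg_x\ge\eta_x$. By Lemma 1, almost everywhere on $G$,
$$\sqrt\Delta\le2\tau\eta\sqrt{2h},\qquad r(\sqrt\Delta)'=\frac{p_x\,rg_x}{\sqrt\Delta}\ge\frac{2\eta}{3\sqrt{2h}} .$$
Since $\sqrt\Delta$ is nondecreasing, the integral of its derivative over $G$ is at most its supremum on $G$. The claim follows. ∎

Now let $f_0$ be a nonnegative function supported in $D$, with integral $a$, where $an\ge4$. Let $X^0$ be Poisson of intensity $nf_0$. We peel $X^0\cup Y$ for an arbitrary fixed finite set $Y$. Put
$$\Lambda=\sup_{o\in D}\int_{S^{m-1}}\operatorname*{ess\,sup}_{r>0}\ r^mf_0(o+r\theta)\,d\theta ,$$
where $d\theta$ is surface measure.

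Fix $\vartheta>0$, and call the $\vartheta$-neighborhood of a line a *tube*. A subset of $D$ is *spread* if it has at least $an/2$ points and every tube contains at most $an/8$ of them. Let $W_j=\#(L_j\cap X^0)$ if $X_j\cap X^0$ is spread, and let $W_j=0$ otherwise.

**Proposition 3 (size of a layer).** *For $0<\tau\le1/4$ and $0<h\le1$,*
$$\mathbb E[W_j\mid\mathcal F_{j-1}]\le\frac4{\vartheta^2\tau}+H(h)+6n\Lambda\tau h ,$$
*where $H(h)\le C_mh^{1-m}$ and $H(1)=1$.*

*Proof.* Suppose that $X_j\cap X^0$ is spread. At most $4/(\vartheta^2\tau)$ points of $L_j\cap X^0$ have weight above $\vartheta^2\tau\mu_j(D)/4$. By (F3), at most $H(h)$ have no other point of $L_j\cap X^0$ within distance $h$. Let $x$ be any of the remaining points of $L_j\cap X^0$. Put $Z=X_j\setminus\{x\}$ and $I=Z\setminus Y$, and let $o$ be the barycenter of $I$.

Let $y\in D$, and let $e$ be a unit vector pointing from $y$ to $o$ (any unit vector if $y=o$). For $z\in I$, since $|z-y|\le1$,
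$$|z-y|\ge\langle z-y,e\rangle+\tfrac12\operatorname{dist}(z,y+\mathbb Re)^2 .$$
At least half of $I$ lies outside any tube. So the average of $|z-y|$ over $I$ is at least $|o-y|+\vartheta^2/4$. For $y\notin D$ it is at least $|o-y|$, by convexity.

Integrating against $\mu_j(dy)$ and using $U_j\le c_j$ on $I$ gives $c_j-U_j(o)\ge\vartheta^2\mu_j(D)/4$. Thus $x$ belongs to the set $G$ of Lemma 2, and this set depends only on $Z$. In polar coordinates about $o$, that lemma gives $\int_Gf_0\le6\Lambda\tau h$. Apply (4). ∎

To use this, choose $\vartheta$ so that every tube has $f_0$-mass at most $a/16$. Let $\Omega$ be the event that $\#X^0\ge3an/4$ and every tube contains at most $an/8$ points of $X^0$.

Tubes are defined by one polynomial inequality of bounded degree in $2m$ parameters, so they have VC dimension $O(m)$. The uniform law of large numbers [16] then gives $\mathbb P(\Omega)\to1$ as $a^2n/m\to\infty$, uniformly in all other parameters. On $\Omega$, the remaining part of $X^0$ stays spread until more than $an/4$ of its points have been removed. Hence
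$$\text{on }\Omega,\qquad W_1+\dots+W_i\le an/4\ \Longrightarrow\ T>i.\tag{5}$$

### B.2 Proof of Theorem 1(a)

Take a ball $D$ of diameter $1$ with $\int_Df>0$, and let $f_0=\min(f,1)1_D$. Then $\Lambda\le C_m$. Split $X$ into $X^0$ and an independent remainder $Y$, and condition on $Y$.

With $h=n^{-1/(2m-1)}$ and $\tau=h^{m-1}/4$, Proposition 3 gives $\mathbb E[W_j\mid\mathcal F_{j-1}]\le Cn^{1-\alpha}$. Choose $i=\lceil\kappa n^\alpha\rceil$ with $\kappa$ so small that the first $i$ of these bounds sum to at most $an/8$.

Fix $\varepsilon>0$. By (F3), a subset of $D$ in convex position meets at most $Ct^{1-m}$ cubes of a grid of fixed mesh $t$. With high probability, each cube holds at most $2nt^m$ points of $X^0$. Taking $t$ small shows that w.h.p. $W_j\le\varepsilon n$ for all $j$.

The martingale obtained by conditionally centering the first $i$ variables $\min(W_j,\varepsilon n)$ has variance at most $\varepsilon an^2/8$. By Chebyshev's inequality and (5), $\mathbb P(T\le i)\le8\varepsilon/a+o(1)$. Let $\varepsilon\to0$. All of these bounds are uniform in $Y$. ∎

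### B.3 Proof of Theorem 2

Peeling commutes with similarities, so assume that $f$ has mean zero and covariance of trace $1/16$. Let
$$D=\tfrac12B\cap\{f\ge e^{-4m}\|f\|_\infty\},\qquad f_0=f1_D .$$
The set $D$ is convex. Log-concave densities satisfy $\int f\log(\|f\|_\infty/f)\le m$ [17]. So two applications of Markov's inequality give $a\ge1/2$.

For $o$ and $x=o+r\theta$ in $D$, log-concavity gives $f(o+sr\theta)\ge f(x)e^{-4m(1-s)}$ for $0\le s\le1$. Hence
$$\int_0^\infty f(o+t\theta)t^{m-1}dt\ge r^mf(x)\int_{1-1/m}^1s^{m-1}e^{-4m(1-s)}ds\ge\frac{r^mf(x)}{e^5m}.$$
Integrating over $\theta$ gives $\Lambda\le e^5m$.

The squared distance to a line is a nonnegative quadratic polynomial $Q$, with mean at least $1/32$ under $f$. The Carbery–Wright inequality [18] gives $\mathbb P(Q\le\varepsilon\,\mathbb EQ)\le C\sqrt\varepsilon$ with $C$ absolute. So $\vartheta$ can be taken to be an absolute constant.

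For $n\ge Cm$, take $h=1$ and $\tau=(nm)^{-1/2}$. Then $\mathbb EW_j\le C\sqrt{nm}$. Markov's inequality and (5) give $T>\lfloor\kappa\sqrt{n/m}\rfloor$ with probability at least $1/2$. For $n<Cm$ it suffices that $\mathbb ET\ge1-1/e$. ∎

## Appendix C. Each layer costs entropy

### C.1 The dissipation lemma

The next layer can keep the level high only by placing points close to the present atoms and close to the present level surface. Usually the sample has too few such points. Testing this failure at a single scale is in the spirit of Beck's bound for sums of distances on a sphere [19].

**Lemma 4 (dissipation).** *Let $\nu$ be the maximizer of a finite set, with potential $V$ and level $c$, and let $K=\{V\le c\}$. Let $\nu_0$ be a restriction of $\nu$ with mass at least $1/8$ and support of diameter at most $R$. Let $\lambda\ge1$. Then there is a function $\Psi\ge0$ such that:*

- *$\Psi$ vanishes outside the $R/16$-neighborhood of $\operatorname{supp}\nu_0$;*
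- *$\int\Psi\le R^m/(4\lambda)$;*
- *every nonempty finite $A\subset K$ with $\sum_{x\in A}\Psi(x)\le1/2$ satisfies $c(A)\le c-\kappa_mR\lambda^{-\alpha}$.*

*Proof.* Scale so that $R=1$. Among closed balls of radius $\rho\in[\lambda^{-1/m},1]$, choose one that maximizes its $\nu_0$-mass times $\rho^{-1/6}$. Let $S$ be the set of atoms of $\nu_0$ in this ball, and let $w=\nu(S)$. Then $w\ge\rho^{1/6}/8$. For a small $\varepsilon=\varepsilon(m)\le1/32$, put
$$\omega=4^{-6},\qquad h=\varepsilon\rho(\lambda\rho^m)^{-1/(2m-1)}\le\varepsilon\rho,\qquad\eta=\frac{w\omega\rho}{32},\qquad\zeta=\eta\Big(\frac h\rho\Big)^m .$$

*A thin shell.* We construct $\Sigma\subset K$ such that $V<c-\zeta$ on $K\setminus\Sigma$ and
$$\operatorname{vol}(\Sigma\cap B(y,2h))\le1/(4\lambda)\qquad(y\in S).\tag{6}$$
If $\omega\rho<\lambda^{-1/m}$, take $\Sigma=K$. Then (6) holds for small $\varepsilon$, because $h^m\le(\varepsilon/\omega)^m/\lambda$.

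Otherwise take $\Sigma=\{c-\zeta\le V\le c\}$. By maximality, every ball of radius $\omega\rho$ has $\nu_0$-mass at most $w/4$. Let $y_1,y_2$ be a diametral pair of $S$, with midpoint $o$. Suppose that $y\in S$ has distances $s\le t$ to these two points. Since $t\le|y_1-y_2|$, the parallelogram law gives $|y-o|^2\le s^2/2+t^2/4$. Hence
$$\frac{s+t}2-|y-o|\ge\frac{st/4}{s+t}\ge\frac s8 .$$
The left side is nonnegative for every $y\in\mathbb R^m$. Moreover $s\ge\omega\rho$ on a subset of $S$ of mass at least $w/2$. Integrating against $\nu$ gives $c-V(o)\ge2\eta$.

Since $\zeta\le\eta$, convexity now gives $|\nabla V|\ge\eta/(3\rho)$ almost everywhere on $\Sigma\cap B(y,2h)$. By the coarea formula and (F3), this set has volume at most
$$Ch^{m-1}\zeta\rho/\eta=C\varepsilon^{2m-1}/\lambda .$$
This proves (6).

*The test function.* Put $\Psi(x)=1_\Sigma(x)\,\nu(S\cap B(x,2h))/w$. It has the required support and, by (6), the required integral.

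Suppose that $\sum_A\Psi\le1/2$. Then the set $F$ of points of $S$ at distance more than $2h$ from $A\cap\Sigma$ has mass at least $w/2$. Mollify the indicator of the $h$-neighborhood of $F$ at scale $h$. This gives $0\le\psi\le1$, with $\psi=1$ on $F$ and $\psi=0$ on $A\cap\Sigma$. By (F3),
$$\|\psi\|_{L^2}\|\nabla^{m+1}\psi\|_{L^2}\le C\rho^{m-1}h^{-m}.$$

Let $\Gamma=c-c(A)$. By (3), we have $\mathcal E(\mu_A-\nu)\le\Gamma$ and $\int\psi\,d\mu_A\le\mu_A(K\setminus\Sigma)\le\Gamma/(2\zeta)$. So (2) gives
$$\frac w2\le\int\psi\,d\nu\le\frac\Gamma{2\zeta}+C(\rho^{m-1}h^{-m}\Gamma)^{1/2}.$$
Therefore $\Gamma\ge\kappa w^2h^m\rho^{1-m}\ge\kappa\rho^{4/3-m\alpha}\lambda^{-\alpha}$. Finally $\rho\le1$, and $m\alpha\ge4/3$ because $m\ge2$. ∎

### C.2 Proof of Theorem 1(b)

Suppose that $c=c_j>0$. The layer $L_j$ has diameter at most $R=2c$. Let $\nu_0$ be the restriction of $\mu_j$ to $\{|x|\ge c/4\}$, with mass $w_0$. Splitting the double integral $q(\mu_j)$ gives $c\le c/2+4w_0c$, so $w_0\ge1/8$.

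Apply Lemma 4 with
$$\lambda=\lambda(c)=1+nA(2c)^m(1+c/8)^{-m-s}.$$
The function $\Psi$ vanishes for $|x|<c/8$, so $n\int\Psi f\le1/4$. Call step $j$ *successful* if $c_{j+1}=0$ or $c_{j+1}\le c_j(1-\kappa\lambda(c_j)^{-\alpha})$. By (4) and Markov's inequality, each step is successful with probability at least $1/2$, given $\mathcal F_j$.

Outside an event of probability $O(n^{-2})$, all distances between sample points lie in $[n^{-C},n^C]$ for a suitable $C$. The positive levels then occupy $O(\log n)$ dyadic intervals. At most $C\lambda(2^i)^\alpha$ successful steps start in $(2^{i-1},2^i]$. So the number of successful steps with $c_j>0$ is at most
$$C\log n+C\sum_{i\in\mathbb Z}\big(n\min(2^{im},2^{-is})\big)^\alpha\le Cn^\alpha .$$

The time needed to accumulate more successes than this is dominated by a sum of $O(n^\alpha)$ independent geometric variables of mean $2$. This gives the high-probability bound. It also gives the bound on $\mathbb ET$, since $T\le\#X$ and the exceptional event contributes $O(1)$ by Cauchy–Schwarz. ∎

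### C.3 Proof of Theorem 4

(a) The argument of §B.2 allows arbitrary extra points, so w.h.p. $T>\#Y$. Then some nonempty layer $L_j$ contains no point of $Y$. For that layer, $c_j\le2$ and $U_j(x)\ge|x|-1$. Hence $L_T\subset K_j\subset3B$.

(b) Let $d\ge14$ be the norm of the center of the ball containing $Y$. Suppose that $X_j$ meets both $X$ and $Y$, and let $w=\mu_j(X)$. Then
$$\frac{d-2}2\le c_j\le2w(1-w)(d+2)+2\le\frac d2+3 .$$
So $w\ge1/8$, and $c_j$ lies in a fixed interval of length $4$.

Apply Lemma 4 with $\nu_0=\mu_j|_B$, $R=2$ and $\lambda=1+2^mn\|f\|_\infty$. The function $\Psi$ vanishes on $Y$. As in §C.2, with conditional probability at least $1/2$, either the process ends or the level drops by $\kappa n^{-\alpha}$. So w.h.p. one of $X$ and $Y$ is exhausted within $O(n^\alpha)$ layers.

By (F3), each layer contains at most two points of the collinear set $Y$. For large $C$, it is therefore $X$ that is exhausted first. ∎

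## Appendix D. Proof of Theorem 3

### D.1 Preliminaries

Put $b=\sqrt2\,\beta$ and $N_*=2\sqrt{\beta nm}=2n/T_*$. By the assumption on $\gamma$, there is $\xi>0$ with $m^{k+\xi}\le N_*\le m^{k+1-4\xi}$ for large $m$. Let $M=m^\xi N_*$.

Fix a small $\varepsilon>0$. Implied constants depend only on $\gamma$, unless subscripted. Terms $o(1)$ refer to $m\to\infty$ with $\varepsilon$ fixed. We write $\hat x=x/|x|$ and use the expansion
$$1-\sqrt{1-u}=\sum_{\ell\ge1}a_\ell u^\ell,\qquad a_\ell=\frac{\Gamma(\ell-\frac12)}{2\sqrt\pi\,\ell!},\qquad\sum_{\ell>k}a_\ell=\beta .$$

Call a set $A\subset B$ *regular* if:

- $\#A\le2n$;
- $|x|\ge1-m^{-1/3}$ for $x\in A$, and $|\langle x,y\rangle|\le m^{-1/3}$ for distinct $x,y\in A$;
- $\mathcal E(\sigma)\ge(b-\varepsilon)\|\sigma\|_2^2$ for every neutral $\sigma$ supported on at most $M$ points of $A$.

Subsets of regular sets are regular. Call $x\in A$ *typical* if some signed measure $\chi$ of mass one on $A\setminus\{x\}$ has $\mathcal E(\delta_x-\chi)\le b+\varepsilon$.

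**Lemma 5 (regularity).** *(i) On a regular set, $\mathcal E(\sigma)\ge\kappa\|\sigma\|_2^2$ for every neutral $\sigma$, where $\kappa=\kappa(\gamma)$.*

*(ii) The sample $X$ is regular w.h.p.*

*(iii) All but $O_\varepsilon(m^k)$ points of a regular set are typical.*

*Proof.* From $|x-y|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|x-y|^2})t^{-3/2}dt$ we obtain, for neutral $\sigma$,
$$\mathcal E(\sigma)=\sum_{\ell\ge0}\frac1{2\sqrt\pi}\int_0^\infty\frac{(2t)^\ell}{\ell!}\Big\|\sum_x\sigma_xe^{-t|x|^2}x^{\otimes\ell}\Big\|^2t^{-3/2}dt .\tag{7}$$
Suppose that $\ell\ge1$ and that the Gram matrix of the tensors $\hat x^{\otimes\ell}$, for $x\in\operatorname{supp}\sigma$, has least eigenvalue at least $\lambda$. Evaluating the integral shows that the $\ell$th term of (7) is at least $\lambda\sqrt2\,a_\ell\sum_x|x|\sigma_x^2$.

(i) For a fixed $\ell>3\gamma$ and large $m$, diagonal dominance allows $\lambda=1/2$.

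(ii) The first two conditions hold w.h.p. by concentration on the sphere. For the third, by (7), it suffices to show the following for each fixed $\ell\ge k+1$: w.h.p. one can take $\lambda=1-o(1)$ on all subsets of size at most $M$. This is a restricted isometry estimate for heavy-tailed vectors, of the kind in [20]. We give a direct proof.

Condition on $\#X\le2n$ and enumerate the points. Let $\phi_i$ be $\hat x_i^{\otimes\ell}$ with every entry that has a repeated index set to zero. This is an orthogonal projection, so it suffices to treat the $\phi_i$. With high probability, for all $i$,
$$1\ge|\phi_i|^2\ge1-\tbinom\ell2\|\hat x_i\|_\infty^2=1-o(1).$$

For fixed $w$, the variable $\langle\phi_i,w\rangle$ is a homogeneous multilinear polynomial of degree $\ell$ in $\hat x_i$. Gaussian hypercontractivity [21] and homogeneity give $\|\langle\phi_i,w\rangle\|_{L^r}\le C_\ell(r/m)^{\ell/2}|w|$ for $r\ge2$. With $r=m^{\xi/\ell}$, this yields
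$$\mathbb P\big(|\langle\phi_i,w\rangle|>m^{\xi-\ell/2}|w|\big)\le e^{-r}.$$

For an index set $S$ with a choice of signs, let $w_S=\sum_{i\in S}\pm\phi_i$. Call $i\notin S$ *exceptional* for $S$ if the displayed event holds with $w=w_S$. By independence, the probability that there are at least $u$ exceptional indices is at most $(2ne^{-r})^u$. There are at most $(4n)^{\#S}$ signed sets of each size. So w.h.p. every $S$ has at most $\#S/\sqrt r$ exceptional indices.

Let $\Theta$ be the maximum of $1$ and of the ratios $|w_S|^2/\#S$ with $1\le\#S\le M$. Let $S,S'$ be disjoint with $\#S\le\#S'\le M$. Splitting $S'$ into indices that are exceptional for $S$ and the rest gives
$$|\langle w_S,w_{S'}\rangle|\le\Theta\,(m^{-\xi/2}+r^{-1/4})\sqrt{\#S\,\#S'} .$$

Now let $s$ be a vector with at most $M$ nonzero entries. The sum $\sum_{i\ne i'}s_is_{i'}\langle\phi_i,\phi_{i'}\rangle$ is four times the expected cross term for a uniformly random bipartition of the indices. Write $s_i=\int_0^\infty\operatorname{sgn}(s_i)1\{|s_i|>t\}\,dt$, and use
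$$\int_0^\infty\sqrt{\#\{i:|s_i|>t\}}\,dt\le C\sqrt{\log 2M}\,\|s\|_2 .$$
It follows that the off-diagonal sum has absolute value at most $o(1)\Theta\|s\|_2^2$. Taking $s$ to be a sign vector gives $\Theta\le1+o(1)\Theta$, so $\Theta\le2$. The claim follows.

(iii) On the unit sphere, the map $\theta\mapsto\bigoplus_{\ell\ge1}(\sqrt2a_\ell)^{1/2}\theta^{\otimes\ell}$ realizes the same distances as $\Phi$. After enlarging the Hilbert space, we may assume that $\Phi$ agrees with it there. Also $\|\Phi(x)-\Phi(\hat x)\|^2=o(1)$ for $x\in A$. So every $\Phi(x)$ is within squared distance $b+\varepsilon/2$ of the space of tensors of degree at most $k$.

Let $x_0,\dots,x_N$ be the atypical points, and let $G$ be the Gram matrix of the vectors $\Phi(x_i)-\Phi(x_0)$ for $1\le i\le N$. Each of these vectors is at squared distance more than $b+\varepsilon$ from the span of the others. Hence $\operatorname{tr}G^{-1}\le N/(b+\varepsilon)$.

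Each is also within squared distance $b+\varepsilon/2$ of a common subspace of dimension $d=O(m^k)$. If $N>d$, the $N-d$ smallest eigenvalues of $G$ therefore sum to at most $N(b+\varepsilon/2)$. So
$$\operatorname{tr}G^{-1}\ge\frac{(N-d)^2}{N(b+\varepsilon/2)} .$$
Together, the two bounds give $N=O_\varepsilon(d)$. ∎

We measure progress by
$$y_j=(c_j/c(B))^{m/2}\in[0,1],$$
with $y_0=1$ and, in this appendix, $K_0=B$. Note that $c(B)\to\sqrt2$: Jensen's inequality gives $c(B)\le\sqrt2$, and an orthonormal basis gives the lower bound.

**Lemma 6 (isoperimetry).** $\operatorname{vol}K_j\le y_j^2\operatorname{vol}B$.

*Proof.* Let $K^*$ be the Steiner symmetral of a convex body $K$ in a direction $u$. There is a function $g$ such that $x\mapsto x+g(x)u$ maps $K^*$ to $K$, and $x\mapsto x-g(x)u$ maps $K^*$ to a mirror image of $K$. By convexity of the norm, the entropy of a measure on $K^*$ is at most the average entropy of its two images. So $c(K^*)\le c(K)$.

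A suitable sequence of symmetrals converges to a ball, and $c$ is continuous in the Hausdorff metric. Thus $c(K)\ge c(B)(\operatorname{vol}K/\operatorname{vol}B)^{1/m}$. Now use $c(K_j)=c_j$. ∎

### D.2 Sharp estimates for one layer

Let $J(u)=\min\{j:y_j<u\}$ and $J=J(\varepsilon)$. For $j\le J$, which is an $\mathcal F_{j-1}$-event, put $N_j=N_*y_{j-1}\ge\varepsilon N_*$.

**Lemma 7 (one step).** *Let $j\le J$, and put $t_x=N_j\mu_j(\{x\})/2$. For $\varphi(t)=(1-t)_+$ and for $\varphi(t)=t(1-t)_+$,*
$$\mathbb E\Big[1\{L_j\text{ regular}\}\sum_{x\in L_j}\varphi(t_x)\,\Big|\,\mathcal F_{j-1}\Big]\le\Big(\int_0^1\varphi+O(\varepsilon)\Big)N_j .\tag{8}$$
*If also $j\ge2$, put $u_x=N_j(c_{j-1}-U_{j-1}(x))/(2b)$. Then*
$$\mathbb E\Big[1\{L_{j-1}\cup L_j\text{ regular}\}\sum_{x\in L_j}(1-u_x)_+^2\,\Big|\,\mathcal F_{j-1}\Big]\le\Big(\frac13+O(\varepsilon)\Big)N_j .\tag{9}$$

*Proof.* The origin is interior to $K_{j-1}$. For $j\ge2$, this is because $U_{j-1}(0)\le1<c_{j-1}$. Let $\rho$ be the radial function of $K_{j-1}$, and let $d\theta$ now be normalized surface measure.

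On $K_{j-1}\cap\{|x|\ge1-m^{-1/3}\}$, the intensity is at most $(1+o(1))nm\rho(\theta)^m\,dr\,d\theta$. By Lemma 6, $nm\int\rho^m\,d\theta\le N_j^2/(4\beta)$. So (4) has the following consequence. If $\Psi(\cdot,Z)$ is supported in this region and has integral at most $I$ along every ray from the origin, then
$$\mathbb E\Big[\sum_{x\in X_j}\Psi(x,X_j\setminus\{x\})\,\Big|\,\mathcal F_{j-1}\Big]\le(1+o(1))\frac{N_j^2I}{4\beta}.\tag{10}$$

For (8), the atypical points of $L_j$ contribute $O_\varepsilon(m^k)=o(N_j)$. Consider a typical point $x$ of a regular peel, with $t_x\le1$, and apply Lemma 1 with $o=0$. Regularity gives $g_x=1/\sqrt2+o(1)$. Lemma 5(i) gives $\|\chi\|_1=O(\sqrt n)$, so $p_x\|\chi\|_1=O_\varepsilon(m^{-1/2})$. At almost all such points of a ray, the nondecreasing function $\tilde t=N_j\Delta'/(2\sqrt2)$ therefore satisfies
$$\tilde t=(1+o(1))t_x,\qquad\tilde t\,'\ge(1-O(\varepsilon))\frac{N_j}{4\beta}.$$
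Change variables from $r$ to $\tilde t$, using that $\varphi$ is Lipschitz. We obtain $I=(\int_0^1\varphi+O(\varepsilon))4\beta/N_j$ in (10), which proves (8).

For (9), regularity gives $\partial_rU_{j-1}(x)=1/\sqrt2+o(1)$ at each point counted. So $u_x\ge0$ decreases there at rate $(1+o(1))N_j/(4\beta)$. By convexity, $u_x$ is monotone on the part of the ray where $\partial_rU_{j-1}>0$. Change variables and apply (10) again. ∎

### D.3 The upper bound on the number of layers

Define $\mathcal F_j$-measurable variables
$$P_j=1-1\{L_j\text{ regular}\}\frac2{N_j}\sum_{x\in L_j}t_x(1-t_x)_+,$$
$$Q_j=\Big(1-1\{L_{j-1}\cup L_j\text{ regular}\}\frac b{(b-\varepsilon)N_j}\sum_{x\in L_j}(1-u_x)_+^2\Big)_+ .$$
Set $Q_1=1$, and set $P_j=Q_j=1$ for $j>J$. Both variables lie in $[0,1]$. By Lemma 7, both have mean at least $2/3-O(\varepsilon)$ given $\mathcal F_{j-1}$.

Suppose that $X$ is regular. Call an index $j$ with $2\le j\le J$ *ordinary* if
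$$L_j\ne\emptyset,\qquad\#L_{j-1}+\#L_j\le M,\qquad y_{j-1}\ge(1-\varepsilon)y_{j-2}.$$
At most $4n/M+O_\varepsilon(1)=o(T_*)$ indices $j\le J$ fail to be ordinary.

For ordinary $j$, let $p_x=\mu_j(\{x\})$. Consecutive layers are disjoint, so (3) and regularity give
$$c_{j-1}-c_j\ge(b-\varepsilon)\|\mu_{j-1}\|_2^2+\sum_{x\in L_j}\Big((b-\varepsilon)p_x^2+\frac{4b}{N_j}p_xu_x\Big).$$
The inequality $t^2\ge t-t(1-t)_+$ shows that $\|\mu_{j-1}\|_2^2\ge2P_{j-1}/N_{j-1}$. Completing the square shows that each summand is at least
$$\frac{4b}{N_j}p_x-\frac{4b^2(1-u_x)_+^2}{(b-\varepsilon)N_j^2}.$$
The sum is also nonnegative, so it is at least $4bQ_j/N_j$. Hence
$$c_{j-1}-c_j\ge(1-O(\varepsilon))\frac{2b}{N_j}(P_{j-1}+2Q_j).$$
The right side is $o(1/m)$. By the definition of $y_j$, it follows that
$$y_{j-1}-y_j\ge(1-O(\varepsilon))\frac{P_{j-1}+2Q_j}{2T_*}.$$

Sum over $j\le\min(J,2T_*)$, and apply the maximal form of Azuma's inequality to the $P_j$ and to the $Q_j$. Since $y_j\ge0$, we find that w.h.p.
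$$J\le(1+O(\varepsilon))T_*,\qquad y_j\le(1-j/T_*)_++O(\varepsilon)\quad\text{for all }j.\tag{11}$$

It remains to count the layers after $J$. Let $R(u)=\#X_{J(u)+1}$. By (4) and Lemma 6, $\mathbb ER(u)\le nu^2$. The layers strictly between $J(u)$ and $J(u/2)$ contain at most $R(u)$ points, and together they lower the level by $O(1/m)$. On a regular sample, each lowers it by at least $\kappa/\#L_j$, by (3) and Lemma 5(i). By Cauchy–Schwarz, there are at most $C\sqrt{R(u)/m}$ of them. This bound has expectation $O(uT_*)$.

Sum over $u=\varepsilon2^{-i}$ for $0\le i\le\log_2n$. At the last of these values, $R(u)=0$ w.h.p. Hence
$$T\le J+\sqrt\varepsilon\,T_*+O(\log n)$$
outside an event of probability $O(\sqrt\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, $T\le(1+o(1))T_*$ in probability.

### D.4 The lower bound and the limit shape

Fix $s\in(0,1)$, and put $j=\lfloor sT_*\rfloor$ and $v=(1-s)^2$.

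We have $1\le(1-t_x)_++t_x$, and the $t_x$ sum to $N_i/2$ over a nonempty layer $L_i$. So (8) gives, for $i\le J$,
$$\mathbb E[1\{L_i\text{ regular}\}\,\#L_i\mid\mathcal F_{i-1}]\le(1+O(\varepsilon))N_*y_{i-1}.$$
Layers after $J$ contain at most $n\varepsilon^2$ points in expectation, and irregular samples contribute $o(n)$. By (11), the expected number of points in the first $j$ layers is therefore at most
$$N_*T_*(s-s^2/2+O(\varepsilon))=n(1-v+O(\varepsilon)).$$
Letting $\varepsilon\to0$, we obtain
$$\mathbb E\,\#X_{j+1}\ge(v-o(1))n.\tag{12}$$

On the other hand, (4) gives $\mathbb E\,\#X_{j+1}\le n\,\mathbb E\operatorname{vol}(K_j\cap B)/\operatorname{vol}B$. Lemma 6 and (11) give $\operatorname{vol}K_j/\operatorname{vol}B\le y_j^2\le v+o(1)$ in probability. All these quantities are bounded by $1$ after normalization, so each inequality is asymptotically tight. In terms of the radial function $\rho$ of $K_j$, this says that in probability
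$$y_j^2\to v,\qquad\int\rho^m\,d\theta\to v,\qquad\int(\rho^m-1)_+\,d\theta\to0.\tag{13}$$

We claim that $\int|\rho^m-v|\,d\theta\to0$ in probability. It suffices to prove this along any deterministic sequence of regular layers satisfying (13). In the next three paragraphs, probabilities refer to a uniform direction $\theta$.

Since $c_j\to\sqrt2$ and $c_j\le(\sqrt2+o(1))(1-\|\mu_j\|_2^2)$, we have $\|\mu_j\|_2\to0$. With high probability, $|\langle\theta,y\rangle|\le m^{-1/3}$ for all $y\in L_j$. Expanding $|\theta-y|$ in $\langle\theta,y\rangle$ then gives
$$U_j(\theta)=\text{const}-\langle z,\theta\rangle-\theta^TH\theta+O\Big(\int|\langle\theta,y\rangle|^3d\mu_j(y)\Big),$$
for a vector $z$ and the matrix $H=\frac12\int yy^T(1+|y|^2)^{-3/2}d\mu_j(y)$. The remainder has mean $O(m^{-3/2})$. Regularity gives $\|H\|_{\rm HS}^2\le\|\mu_j\|_2^2+m^{-2/3}=o(1)$. So the quadratic term has variance at most $2\|H\|_{\rm HS}^2/m^2=o(m^{-2})$.

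Consequently there is an affine function $g$ with $\sqrt2\,m(c_j-U_j(\theta))=g(\theta)+o(1)$ in probability. On the same high-probability event, $\partial_rU_j(r\theta)=1/\sqrt2+o(1)$ for $|r-1|\le m^{-1/2}$. Thus, for each fixed real $t$, the inequality $\rho(\theta)^m\ge e^t$ holds exactly when $g(\theta)\ge t+o(1)$, where the error tends to zero in probability.

By (13), $\mathbb P(\rho^m\ge2)\to0$ and $\mathbb P(\rho^m\ge v/2)\ge v/2-o(1)$. Hence $\mathbb P(g\ge1)\to0$, while $\mathbb P(g\ge\log(v/2)-1)$ stays bounded away from zero. A standardized linear function of $\theta$ is asymptotically normal, so these two facts force the variance of $g$ to tend to zero and its mean to stay bounded. Therefore $\rho^m$ concentrates near a constant. By (13), it converges to $v$ in $L^1$. This proves the claim.

Finally, let $A=\{x\in X:|x|^m\le v\}$, so that $\mathbb E\,\#A=vn$. The claim and (4) give
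$$\mathbb E\,\#(X_{j+1}\setminus A)\le n\,\mathbb E\frac{\operatorname{vol}(K_j\setminus v^{1/m}B)}{\operatorname{vol}B}=o(n).$$
Together with (12), this yields
$$\mathbb E\,\#(X_{j+1}\triangle A)=2\,\mathbb E\,\#(X_{j+1}\setminus A)+\mathbb E\,\#A-\mathbb E\,\#X_{j+1}=o(n).$$
This is the limit shape. In particular, $X_{j+1}$ is nonempty w.h.p., so $T\ge sT_*$ w.h.p. for every $s<1$. With §D.3, this gives $T/T_*\to1$ in probability. ∎

## References

1. S. Huntsman. Peeling metric spaces of strict negative type. arXiv:2509.19565.
2. S. Huntsman. Peel neighborhoods. arXiv:2603.26645.
3. V. Barnett. The ordering of multivariate data. *J. Roy. Statist. Soc. A* 139, 1976.
4. K. Dalal. Counting the onion. *Random Structures Algorithms* 24, 2004.
5. J. Calder and C. K. Smart. The limit shape of convex hull peeling. *Duke Math. J.* 169, 2020.
6. S. Arafat, N. Sun, M. L. Weese, and W. G. Martinez. Boundary peeling: outlier detection method using one-class peeling. arXiv:2309.05630.
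7. X. Chen and B. Pittel. On sparsity of the solution to a random quadratic optimization problem. arXiv:1802.09446.
8. G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3, 1956.
9. B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
10. D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1992.
11. I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.
12. G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.
13. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.
14. B. Efron. The convex hull of a random set of points. *Biometrika* 52, 1965.
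15. F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
16. M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
17. S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 2011.
18. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
19. J. Beck. Sums of distances between points on a sphere. *Mathematika* 31, 1984.
20. O. Guédon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19, 2017.
21. S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.
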